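# From Argmax to Logarithmic Cost: Robust and Balanced Channel Selection on Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

*A channel-out group decides which of its $k$ channels to open. Wang and JaJa ask that this decision be robust, balanced and cheap. We study how far the three requirements can be met together, for one open channel and independent standard Gaussian candidates. Sensitivity to noise is measured by Gaussian perimeter, and cost by the expected number of affine tests in a decision tree of unrestricted size. Argmax is known to be the least sensitive balanced rule, but it makes $k-1$ comparisons. For each $0<\epsilon\le1$ and all large $k$, we construct an exactly balanced rule whose sensitivity is within a factor $1+\epsilon$ of argmax and whose cost is $O_\epsilon(\log k)$. With only $(1+\epsilon)\log_2k$ tests, the best possible factor lies between $c\epsilon^{-1/2}$ and $C\epsilon^{-2.8}$. For tests on at most two candidates, we determine the trade-off up to constants. Such rules need $k^{\Omega(1)}$ tests to stay within a constant factor of argmax.*

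## 1. Introduction

In the channel-out networks of Wang and JaJa [16], a selection function looks at $k$ candidate activations and chooses the pathway along which the signal continues. The argmax version was proposed independently in [15]. Section 3.1 of [16] allows other selection functions and sets three requirements. The decision should survive small noise, all channels should be used equally often, and evaluation should cost as little as possible. Several examples are offered, and the experiments use argmax.

In this paper we ask how much better a selection function can do on these three counts. On Gaussian inputs, argmax is optimal for the first two [13]. Its cost, however, is exponentially larger than the $\log_2k$ binary decisions needed to name a channel.

We show that almost all of this cost can be removed, at almost no loss of robustness, if general affine tests are allowed and cost is the expected number of tests. We also prove two limits. Robustness must deteriorate polynomially as the cost approaches $\log_2k$. And no comparable saving is available to rules built from pairwise comparisons, which include all the single-channel examples of [16].

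## 2. Argmax vs Sign Bits: Robust Selection vs Cheap Selection

Throughout, $m=\log_2k$, and the candidates form a standard Gaussian vector $X\in\mathbb R^k$. A *selection function* is a map $f:\mathbb R^k\to\{1,\dots,k\}$ computed by a finite binary decision tree. Each internal node tests the sign of an affine function, and each leaf names a channel. Different leaves may name the same channel. We formalize the requirements as follows.

- The *sensitivity* $P(f)$ is the total area of the walls between different channels, weighted by the Gaussian density. For an independent standard Gaussian $Z$,
$$\Pr[f(X+\sigma Z)\ne f(X)]=\sqrt{2/\pi}\,P(f)\,\sigma+o(\sigma)\qquad(\sigma\to0).$$
- The function is *balanced* if $\Pr[f(X)=i]=1/k$ for every $i$.
- The *cost* $D(f)$ is the expected number of tests.

Let $P^*(k,D)$ be the infimum of $P(f)$ over balanced $f$ of cost at most $D$. By the source coding bound, every balanced function has cost at least $m$.

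Milman and Neeman [13] proved that argmax has the least perimeter among all partitions of Gaussian $\mathbb R^k$ into $k$ equally likely cells. The divergence theorem gives
$$P(\arg\max)=\tfrac1{\sqrt2}\,\mathbb E\max_iX_i=(1-o(1))\sqrt{\ln k}.\tag{1}$$
At the other extreme, when $m$ is an integer, the signs of $m$ candidates select a channel at cost $m$. Their sensitivity is $m/\sqrt{2\pi}$, about the square of the optimum.

Two kinds of cheap rules are common. One concatenates several small argmax decisions, as in product keys [7] and cross-polytope hashing [1]. The other is a tree router with one leaf per channel [3]. Theorem 3 below bounds both kinds.

The spherical cubes of Kindler, O'Donnell, Rao and Wigderson [6] achieve a square-root saving in surface area for periodic tilings, but that work does not control the number of tests. Combining a good partition in dimension $O(\log k)$ with general point location [12] suggests a polylogarithmic cost. Our aim is the optimal order $\log k$, and even its leading constant. The recent paper [17, Section 21] studies a different restriction on Gaussian partitions, the number of convex pieces per label at a fixed noise level.

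## 3. Cheap and Robust Selection Functions

All statements refer to the Gaussian model of Section 2. The proofs are in the Appendix.

### 3.1. Matching argmax with logarithmically many tests

***Theorem 1:*** *For every $\epsilon>0$ there is $C_\epsilon$ such that, for all sufficiently large $k$, some balanced selection function satisfies*
$$D(f)\le C_\epsilon\log_2k,\qquad P(f)\le(1+\epsilon)P(\arg\max).$$

The order of the cost is optimal, and by [13] so is the leading constant of the sensitivity. The function reads only $O_\epsilon(\log k)$ candidates. Once the tree is stored, evaluation therefore takes $O_\epsilon(\log^2k)$ arithmetic operations on average.

### 3.2. The price of the last few tests

***Theorem 2:*** *There are absolute constants $c,C>0$ such that, for all sufficiently large $k$ and all $2\le r\le m$,*
$$c\sqrt m\,\Big(\frac mr\Big)^{1/2}\le P^*(k,m+r)\le C\sqrt m\,\Big(\frac mr\Big)^{2.8}.$$

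Thus a budget of $m+r$ tests permits sensitivity within a constant factor of argmax if and only if $r=\Omega(m)$. One percent of spare tests is enough. With a bounded number of spare tests, no rule improves on sign bits by more than a constant factor.

### 3.3. Comparisons and tree routers are not enough

***Theorem 3:*** *Let $f$ be balanced, with cost at most $D$. If every test involves at most $s$ candidates, then for an absolute constant $c>0$,*
$$P(f)\ge\frac{c\,m}{\sqrt{s\log_2(2sD/m)}}.\tag{2}$$
*If the tests are arbitrary but no two leaves name the same channel, then (2) holds with $s=1$. For large $k$ and $m+2\le D\le k$, the least sensitivity attainable with tests on at most two candidates is $\Theta\big(m/\sqrt{\log_2(2D/m)}\big)$.*

Comparison rules and tree routers therefore need $k^{\Omega(1)}$ tests to come within a constant factor of argmax. Inequality (2) also shows that any function satisfying Theorem 1 has tests involving $\Omega_\epsilon(\log k/\log\log k)$ candidates.

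## 4. Soft Rules as a Construction Method

### 4.1. Postponing the decision

When $n$ hard decisions are concatenated, their sensitivities add. If we concatenate soft decisions and round once at the end, the sensitivity grows like $\sqrt n$. This is the principle behind [6, 14]. The final rounding, however, has exponentially many competitors.

We therefore merge soft decisions in stages and keep a short random list of competitors at each stage. A competitor fades out continuously as it leaves the list, so these stages create no walls. All scores are piecewise affine, so the lists can be found exactly by affine tests. Both the losses in robustness and the costs per coordinate form convergent series.

### 4.2. Avoiding wasted tests

For Theorem 2, almost every test must yield almost a full bit about the selected channel. A softened sign bit fails here. Finding out whether a coordinate lies in a narrow transition zone takes an extra test whose answer is nearly certain.

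We use instead a bisection scheme in which every cut ends up beside a narrow buffer. The number of unfinished intervals grows like the Fibonacci numbers, more slowly than their lengths shrink. This determines the exponent in the upper bound.

## 5. Comparison of Selection Functions

| Balanced rule | Cost | Sensitivity |
|---|---|---|
| Argmax | $k-1$ | $(1-o(1))\sqrt{\ln k}$ |
| Best pairwise tests | $2m$ | $\Theta(m)$ |
| Best pairwise tests | $m^2$ | $\Theta(m/\sqrt{\log m})$ |
| Best affine tests | $m+2$ | $\Theta(m)$ |
| Best affine tests | $1.01m$ | $\Theta(\sqrt m)$ |
| Theorem 1 | $C_\epsilon m$ | $\le(1+\epsilon)\sqrt{\ln k}$ |

Table 1: Cost and sensitivity on Gaussian candidates, for large $k$.

## 6. Conclusions

On Gaussian candidates, a selection function can be exactly balanced, nearly as robust as argmax, and exponentially cheaper in expected number of affine tests. We have not determined the exact exponent in Theorem 2, which lies between $1/2$ and $2.8$. We also make no claim about the size of the trees or the accuracy of trained networks. In particular, our functions need not select a large candidate.

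## 7. Acknowledgements

The three requirements come from [16]. Rounding a product of soft decisions is the idea of Raz [14] and Kindler et al. [6]. We sample through Poisson processes as Li and El Gamal do [9], and merging weighted lists along a tree is familiar from sequential Monte Carlo [10]. The first step of the lower bound in Theorem 2 is a conductance argument in the style of [11]. The slicing in Theorem 3 uses geometric influences [5].

# Appendix

Entropies are in bits, and $H_2$ is the binary entropy. The letters $c,C$ denote positive constants, absolute unless a dependence is shown. We write $\gamma$ for Gaussian measure and $\Phi$ for the normal distribution function. The function $U=\Phi'\circ\Phi^{-1}$ is concave and symmetric about $1/2$, and
$$U(p)\ge cp\sqrt{\log_2(1/p)}\qquad(p\le1/2).\tag{3}$$

We use three standard facts. In the first two, $\nu$ is a probability measure with a log-concave density with respect to $N(z,\sigma^2\mathrm{Id})$.

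- **(F1)** Every Borel set $A$ has $\nu$-boundary measure at least $U(\nu(A))/\sigma$ [2]. By the coarea formula, $\min_b\mathbb E_\nu|\phi-b|\le\sigma\sqrt{\pi/2}\,\mathbb E_\nu|\nabla\phi|$ for Lipschitz $\phi$.
- **(F2)** The covariance matrix of $\nu$ is at most $\sigma^2\mathrm{Id}$ [4].
- **(F3)** For a Poisson process $\Xi$ with intensity $\lambda$ and a function $F\ge0$, we have $\mathbb E\sum_{z\in\Xi}F(z,\Xi)=\int\mathbb EF(z,\Xi\cup\{z\})\,\lambda(dz)$ [8].

We use $P$ and $D$ for arbitrary finite partitions too. Merging cells does not increase $P$. Subdividing each cell $A$ by a partition $\Pi_A$ of unused coordinates increases $P$ by at most $\sum_A\gamma(A)P(\Pi_A)$.

## A. From soft rules to balanced selection functions

***Lemma 1:*** *Let a finite tree $F$ use at most $k-m-2$ coordinates and have output probabilities $\mu_T$. Put $G_F=\sum_T\mu_T(\log_2(k\mu_T))^+$. Adding tests on single coordinates gives a balanced selection function with $D(f)\le D(F)+G_F+2$ and $P(f)\le P(F)+G_F+2$.*

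**Proof**

Split cell $T$ by the signs of $\lceil(\log_2(k\mu_T))^+\rceil$ unused coordinates. Every piece now has probability at most $1/k$. Lay these probabilities end to end along $[0,1]$. Each resulting interval has at most one multiple of $1/k$ in its interior. Split the corresponding piece in that proportion by thresholding one more unused coordinate. Give channel $i$ the pieces that lie in $[(i-1)/k,i/k]$. On average we added at most $G_F+2$ thresholds, each of perimeter less than one. Q.E.D.

A *soft rule* on $\mathbb R^d$ is a finite family of continuous scores $u_T:\mathbb R^d\to[-\infty,0]$ with $\max_Tu_T=0$ everywhere. Each score must be locally piecewise affine where it is finite, and there we call its label *live*. Put $p_T=e^{u_T}/\sum_Se^{u_S}$. To *resolve* the rule is to run affine tests until the answers determine the live labels and an affine formula for each live score. For now these tests need only stop almost surely.

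Let $X$ be standard Gaussian and, given $X$, let $T$ have law $p(X)$. We attach four quantities to a soft rule.

- Its *cost* $Q$ is the expected number of tests used to resolve it.
- Its *size* is $M=\mathbb E\sum_{S\text{ live}}(1+|u_S(X)|)$.
- Its *energy* is $J=\mathbb E\,j(X)$, where $j=\sum_Sp_S\big|\nabla u_S-\sum_Rp_R\nabla u_R\big|^2$.
- Its *information* is the random variable $\iota=\log_2(p_T(X)/\bar p_T)$, where $\bar p_S=\mathbb Ep_S(X)$.

The mean $I$ of $\iota$ is the mutual information of $T$ and $X$. With $N$ labels, each of the events $\iota<-z$ and $\iota>\log_2N+z$ has probability at most $2^{-z}$. Hence the variance $V$ of $\iota$ is at most $C\log_2^2(2N)$.

The *product* of rules on disjoint coordinates has tuples as labels and sums as scores. The quantities $Q,J,I,V$ add under products.

Fix a fading function $\theta$. It equals $0$ on $[1,\infty)$ and $-\infty$ on $(-\infty,0]$. It satisfies $\theta(2^{-i})=-2i$ for integers $i\ge0$ and is affine between these points. On $(0,1)$ its slope is at least $4$. The integrals $\int_0^1|\theta|$ and $\kappa=\int_0^1e^\theta(\theta')^2$ are finite. We locate the affine piece containing $z>0$ by comparing $z$ with $1,\frac12,\frac14,\dots$ in turn.

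***Lemma 2:*** *Let $(u_T)$ be a product of $w$ soft rules of sizes $M_1,\dots,M_w$, with total energy $J$. For $B\ge2$ there is a random soft rule with labels of the form $(T,i)$ such that:*

*(a) its probabilities satisfy $\mathbb E\sum_ip'_{T,i}(x)=p_T(x)$ for every $x$;*

*(b) its expected size is at most $CBe^B$;*

*(c) its expected energy is at most $(1+C/B)J$;*

*(d) once the factors are resolved, it can be resolved with at most $w\sum_aM_a+Ce^B$ further tests in expectation.*

**Proof**

1) For each $T$, take an independent unit-rate Poisson process $\xi_{T,1}<\xi_{T,2}<\cdots$ on $(0,\infty)$. Define values, deficits and new scores by
$$y_{T,i}=u_T-\ln\xi_{T,i},\qquad\Delta_{T,i}=\max y-y_{T,i},\qquad u'_{T,i}=-\Delta_{T,i}+\theta(B-\Delta_{T,i}).$$
Only the finitely many labels with $\xi_{T,i}<e^B\xi_{T,1}$ can ever be live, and we discard the others. The function $\max y$ is finite and locally piecewise affine. So this is a soft rule.

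2) Fix $x$. The points $\xi_{T,i}/p_T(x)$, over live $T$ and all $i$, form a unit-rate Poisson process $\Gamma_1<\Gamma_2<\cdots$. Their marks $T_1,T_2,\dots$ are independent with law $p(x)$, and are independent of the points. The deficits are $\Delta_a=\ln(\Gamma_a/\Gamma_1)$. The new probabilities $p'_a$ thus depend only on the points, which proves (a).

Given $\Gamma_1$, the deficits with $a\ge2$ form a Poisson process of intensity $\Gamma_1e^z\,dz$ on $z>0$. Their unconditional mean measure is $e^z\,dz$. The expected size is therefore
$$1+\int_0^Be^z\big(1+z+|\theta(B-z)|\big)\,dz\le CBe^B,$$
which proves (b).

3) For almost every $x$, the old live scores are affine near $x$, and almost surely so are the new ones. Put $v_a=\nabla u_{T_a}-\sum_Sp_S\nabla u_S$ and $\theta'_a=\theta'(B-\Delta_a)$. Then $\theta'_1=0$ and
$$\nabla u'_a+v_1=(1+\theta'_a)v_a-\theta'_av_1.$$
The $v_a$ are independent and centered, with $\mathbb E|v_a|^2=j(x)$. A variance is at most the second moment about any point. Using the point $-v_1$ and averaging over the marks, we get
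$$\mathbb E[j'(x)\mid\Gamma]\le j(x)\sum_ap'_a\big((1+\theta'_a)^2+(\theta'_a)^2\big)\le j(x)\Big(1+3\sum_ap'_a(\theta'_a)^2\Big).$$
The last sum is at most $R/(1+W)$, where
$$R=\sum_{B-1<\Delta_a<B}e^{-\Delta_a+\theta(B-\Delta_a)}(\theta'_a)^2,\qquad W=\sum_{0<\Delta_a\le B-1}e^{-\Delta_a}.$$
Condition on $\Gamma_1$. Then $R$ and $W$ are independent, and $\mathbb ER=\kappa\Gamma_1$. By (F3),
$$1\ge\mathbb E\sum_{0<\Delta_a\le B-1}\frac{e^{-\Delta_a}}W=\Gamma_1\int_0^{B-1}\mathbb E\frac1{W+e^{-z}}\,dz\ge\Gamma_1(B-1)\,\mathbb E\frac1{1+W}.$$
Hence $\mathbb E[R/(1+W)]\le\kappa/(B-1)$. Integrating over $x$ proves (c).

4) Compare each live score $u$ of each factor with $-1/w,-2/w,\dots$, until it is confined to an interval of length $1/w$. This takes at most $1+w|u|$ tests per score, and at most $w\sum_aM_a$ tests on average in total.

We now have estimates $\hat y$ of all finite values, with $|\hat y-y|\le1/2$. Keep the labels with $\hat y>\max\hat y-B-1$. They include all labels of deficit less than $B$, and all of them have deficit less than $B+2$. By step 2), their expected number is at most $e^{B+2}$.

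Find the exact maximum among them, test which are live, and locate the pieces of $\theta$. The expected number of labels with $0<B-\Delta\le2^{-i}$ is at most $e^B2^{-i}$. So these operations take $O(e^B)$ expected tests, which proves (d). Q.E.D.

***Proposition:*** *Take a soft rule on $\mathbb R^d$ with cost $Q$, energy $J$ and size at most $M$. Let $0<\delta\le1$ and $nd\le k-m-2$. Put $G=\mathbb E(m-\iota_n)^+$, where $\iota_n$ is a sum of $n$ independent copies of $\iota$. Then some balanced selection function satisfies*
$$P(f)\le(1+\delta)^2\big(\sqrt{nJ/2}+G+2\big),\qquad D(f)\le nQ+C_{\delta,M}(n+G).$$

**Proof**

1) Level $0$ consists of $n$ copies of the rule on disjoint coordinates. While more than one rule remains, form level $i$ as follows. Divide the rules of level $i-1$ into groups of $2^i$, the last possibly smaller. Apply Lemma 2 to each group, with fresh randomness and $B_i=Ai^{3/2}$.

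Since $\sum_ii^{-3/2}<\infty$, we can choose $A=A(\delta)\ge2$ so that the last rule has expected energy at most $(1+\delta)^2nJ$.

Put $n_i=2^{i(i+1)/2}$. If level $i$ exists, it has $\lceil n/n_i\rceil\le n/n_{i-1}$ rules. Their expected sizes are at most $M_i=CB_ie^{B_i}$, and we set $M_0=M$. Resolving all levels above level $0$, and then making one comparison per live label of the last rule, costs in expectation at most
$$M+Cn\sum_{i\ge1}\frac{4^iM_{i-1}+M_i}{2^{i(i-1)/2}}\le C_{\delta,M}\,n.$$

2) Let $(u_T)$ now denote the last rule, and $J'$ its energy. Take independent unit exponentials $\xi_T$ and choose the label maximizing $u_T-\ln\xi_T$. At each $x$ this label has law $p(x)$. The cell of $T$ is $\{h_T>\xi_T\}$, where
$$h_T=e^{u_T}\min_{S\ne T}\xi_Se^{-u_S}.$$
The function $h_T$ is continuous into $[0,\infty]$, and locally Lipschitz where $0<h_T<\infty$. By the coarea formula, the perimeter of the cell, averaged over $\xi_T$, is at most
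$$\int_{0<h_T<\infty}e^{-h_T}h_T\,|\nabla u_T-\nabla u_{S^*}|\,d\gamma,$$
where $S^*$ attains the minimum.

At a fixed point with $0<p_T<1$, the variable $h_T$ is exponential with rate $(1-p_T)/p_T$, so $\mathbb E[h_Te^{-h_T}]=p_T(1-p_T)$. It is independent of $S^*$, which equals $S$ with probability $p_S/(1-p_T)$. Each wall bounds two cells. The expected total perimeter is thus at most
$$\frac12\int\sum_{S,T}p_Sp_T|\nabla u_T-\nabla u_S|\,d\gamma\le\sqrt{J'/2},$$
by Cauchy–Schwarz.

Let $F(x)$ be the chosen label with all Poisson indices erased. It is an $n$-tuple of original labels, and $\mathbb EP(F)\le(1+\delta)\sqrt{nJ/2}$. By Lemma 2(a) and independence, $F(x)$ has exactly the law given by the product of the $n$ original rules.

3) Once the randomness is fixed, $F$ is computed by a finite tree. Indeed, each stage has finitely many labels, and one of them always has score $0$. So there is a finite $K$ such that a label with score below $-K$ cannot contribute to a live label at the next level, or win the final choice. Drop a label as soon as its score is known to be below $-K$. This bounds every search and does not increase the cost.

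4) Let $p_T$ now denote the probabilities of the product of the original rules. Fix the randomness and put $\mu_T=\Pr[F(X)=T]$. Jensen's inequality gives
$$\mathbb E\Big[\log_2\frac{p_T(X)}{\bar p_T}\,\Big|\,F(X)=T\Big]\le\log_2\frac1{\mu_T}.$$
Consequently
$$G_F\le\mathbb E_X\Big(m-\log_2\frac{p_{F(X)}(X)}{\bar p_{F(X)}}\Big)^+.$$
By the last sentence of step 2), averaging over the randomness gives $\mathbb EG_F\le G$. Apply Lemma 1.

5) The resulting function has expected sensitivity at most $(1+\delta)\sqrt{nJ/2}+G+2$. Its cost is at most $nQ$ plus a nonnegative overhead of mean at most $C_{\delta,M}(n+G)$. By Markov's inequality, some realization has sensitivity at most $1+\delta$ times its mean and overhead at most $1+1/\delta$ times its mean. Q.E.D.

## B. Proof of Theorem 1

1) Use the soft rule on $\mathbb R$ with scores $u_\pm(x)=\pm\lambda x-\lambda|x|$, where $0<\lambda\le1$. It has $Q=1$, $M\le4$ and $J\le\lambda^2$. Moreover, as $\lambda\to0$,
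$$I\ln2=\mathbb E[\lambda X\tanh(\lambda X)-\ln\cosh(\lambda X)]=(1+o(1))\lambda^2/2.$$
Given $\delta$, fix $\lambda$ so that $J\le2(1+\delta)I\ln2$.

2) Take $n=\lceil(1+\delta)m/I\rceil$. For $b>0$ we have $(z-b)^+\le z^2/(4b)$. Using $z=nI-\iota_n$ and $b=\delta m$ gives $G\le nV/(4\delta m)=O_\delta(1)$. For large $k$, the Proposition yields
$$D(f)=O_\delta(m),\qquad P(f)\le(1+\delta)^3\sqrt{\ln k}+O_\delta(1).$$
Choose $\delta$ small and use (1). Q.E.D.

## C. Proof of the upper bound in Theorem 2

1) Lemma 1 applied to a constant $F$ gives cost and sensitivity at most $m+2$. This suffices when $r\le m^{3/4}$. Assume from now on that $r>m^{3/4}$.

2) Fix a large integer $h$. We bisect $[0,1]$ repeatedly, and call some ends of the intervals *guarded*. Initially only the left end is guarded. An interval with no guarded end is a leaf. An interval of depth $h$ with a guarded end is also a leaf, called a *buffer*. Every other interval is bisected. The halves inherit its guarded ends, and the midpoint becomes guarded for exactly one half, chosen among those that already have a guarded end.

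An interval with one guarded end thus has children with two and zero guarded ends. An interval with two has children with two and one. The numbers of guarded intervals at successive depths are $1,1,2,3,5,\dots$. At depth $i$ there are at most $g^i$, where $g=(1+\sqrt5)/2$.

So there are at most $g^h$ buffers, of total length at most $\eta=(g/2)^h$. Every cut point is a guarded end of exactly one buffer. Let $\Lambda$ be the leaf containing $\Phi(X)$, for a scalar Gaussian $X$. Every test halves the probability, so the mean depth $e_0$ equals $H(\Lambda)$. Also $1\le e_0\le\sum_i(g/2)^i<6$.

3) To each cut point assign the adjacent half of the buffer that guards it. We call the image of this half under $\Phi^{-1}$ a *transition*. Transitions are bounded intervals with disjoint interiors, and each has length at least $2^{-h-1}$. Each of these half-buffers is at least its own length away from $0$ and $1$. By concavity of $U$, the Gaussian density varies by a factor at most $2$ on a transition.

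Define a soft rule whose labels are the leaves. Outside the transitions, only $\Lambda$ is live. On a transition, take an increasing affine coordinate $z\in[0,2]$. Give the leaves to the left and right of its cut point the scores $\theta(2-z)$ and $\theta(z)$. These scores are continuous and have maximum $0$.

There are at most $2g^h$ transitions, and one of length $w$ contributes at most $4\kappa/w$ to the energy. The sampled label differs from $\Lambda$ with probability at most $\eta$. There are at most $2^h$ labels, so Fano's inequality gives $I\ge H(\Lambda)-H_2(\eta)-\eta h$. Altogether,
$$Q\le e_0+C\eta,\qquad J\le C(2g)^h,\qquad I\ge e_0-C_1h\eta,\qquad V\le Ch^2.$$
The expected number of live labels is at most $1+\eta$, and $\mathbb E\sum_{T\text{ live}}|u_T|\le C\eta$. Hence the product of $d=\lceil1/\eta\rceil$ copies has size at most $(1+\eta)^d(1+Cd\eta)$, which is bounded by an absolute constant.

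4) Let $h$ be the least integer above a large absolute constant for which $h\eta\le c_0r/m$. Here $c_0$ is a small absolute constant. Then $h=O(\log(2m/r))$ and $1/\eta=O(hm/r)$. In particular, $d=O(m^{1/4}\log m)$.

Apply the Proposition to the $d$-fold product, with $\delta=1$ and
$$n=\Big\lceil\frac m{d(e_0-C_1h\eta)}\Big\rceil.$$
For large $k$ we have $nd\le3m$. Since $\mathbb E\iota_n\ge m$, we have $G\le\sqrt{\operatorname{Var}\iota_n}\le Ch\sqrt m$. Therefore
$$D(f)\le m+C(h\eta m+d+h\sqrt m)\le m+r,\qquad P(f)\le C\sqrt m\,(2g)^{h/2}.$$
Finally, $(2g)^{h/2}=\eta^{-\alpha}$ with $\alpha=\frac{\ln(2g)}{2\ln(2/g)}<2.78$. This is at most $C(m/r)^{2.8}$. Q.E.D.

## D. Proof of the lower bound in Theorem 2

Let $f$ be balanced with cost at most $m+r$. Remove any test that has an outcome of probability zero. Let $L$ be the leaf reached by $X$, put $\mu(\ell)=\Pr[L=\ell]$, and let $S=f(X)$. Then
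$$\mu(\ell)\le2^{-m},\qquad H(L)\le m+r\le2m,\qquad H(L\mid S)\le r.$$

For $0<t\le1$ and independent standard Gaussians $Y,Z,Z'$, write
$$X=\sqrt{1-t}\,Y+\sqrt t\,Z,\qquad X'=\sqrt{1-t}\,Y+\sqrt t\,Z'.$$
We show that $Y$ leaves order $\sqrt t\,m$ bits of the leaf undetermined. When this exceeds a multiple of $r$, part of the uncertainty must concern the channel.

1) Let $K$ be a convex set with nonempty interior, and let $A$ be a halfspace. Condition on $X,X'\in K$. Let $\nu$ be the conditional law of $X$, and let $\beta$ be the conditional probability that $A$ separates $X$ from $X'$. We claim that
$$\beta\ge\tfrac18\sqrt t\,\min\{\nu(A),\nu(A^c)\}.\tag{4}$$

The density of $\nu$ with respect to $\gamma$ is proportional to $1_K(x)\Pr[X'\in K\mid X=x]$. It is log-concave by Prékopa's theorem, so (F1) applies. Put
$$\psi(x)=\Pr[X'\in A\mid X=x,\ X'\in K],$$
so that $\beta=\mathbb E_\nu|1_A-\psi|$. The law defining $\psi(x)$ is $N((1-t)x,\sigma^2\mathrm{Id})$ restricted to $K$, where $\sigma^2=t(2-t)\ge t$. Differentiation gives $\nabla\psi=(1-t)\sigma^{-2}\operatorname{Cov}(1_A(X'),X')$ under this law. By (F2) and Cauchy–Schwarz, $|\nabla\psi|\le1/(2\sqrt t)$.

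Let $\phi$ be $2\psi-\frac12$ clipped to $[0,1]$. Then $|1_A-\phi|\le2|1_A-\psi|$. The gradient of $\phi$ vanishes almost everywhere outside $\{\frac14<\psi<\frac34\}$, so $|\nabla\phi|\le4|1_A-\psi|/\sqrt t$. By (F1),
$$\min\{\nu(A),\nu(A^c)\}=\min_b\mathbb E_\nu|1_A-b|\le2\beta+4\sqrt{\pi/2}\,\frac\beta{\sqrt t}\le\frac{8\beta}{\sqrt t}.$$

2) For a node $v$, let $a(v)$ be the probability that both $X$ and $X'$ reach it. Give its children $w,w'$ the weights $q(w)=a(w)/(a(w)+a(w'))$ and $q(w')=1-q(w)$. Call the child of smaller weight *light*, breaking ties arbitrarily, and let $q_v$ be its weight.

Apply (4) to the convex region and the test at $v$. It gives $\beta_v\ge\frac18\sqrt t(1-\beta_v)q_v$, and hence $1-\beta_v\le e^{-\sqrt t\,q_v/16}$. Also $a(w)=a(v)(1-\beta_v)q(w)$. Let $\pi(\ell)$ be the product of the weights on the path to $\ell$. Then $\sum_\ell\pi(\ell)=1$, and
$$a(\ell)\le\pi(\ell)\exp\Big(-\frac{\sqrt t}{16}\sum_{v\text{ above }\ell}q_v\Big).\tag{5}$$

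3) For large $k$, each of the following four sets of leaves has $\mu$-measure at most $1/10$.

- Leaves of depth greater than $20m$, by Markov's inequality.
- Leaves with $\mu(\ell)<2^{-20m}$, because $H(L)\le2m$.
- Leaves with $\pi(\ell)>10\mu(\ell)$, because $\sum\pi(\ell)=1$.
- Leaves of depth at most $20m$ with at most $m/25$ light steps. A leaf is determined by the positions of its light steps. So there are at most $(500e)^{m/25}\le2^{m/2}$ such leaves, each of measure at most $2^{-m}$.

Call the remaining leaves *good*. Fix $q_0>0$ with $q_0^{1/50}\le2^{-21}$. If at least $m/50$ light steps of a good leaf have weight below $q_0$, then $a(\ell)\le\pi(\ell)\le2^{-21m}\le2^{-m}\mu(\ell)$. Otherwise the sum in (5) is at least $q_0m/50$. In both cases, for an absolute $c_1>0$,
$$a(\ell)/\mu(\ell)\le10\cdot2^{-c_1\sqrt t\,m}.\tag{6}$$

4) Write $p(\cdot\mid Y)$ for the conditional probability of a leaf or a channel. Since $X$ and $X'$ are independent given $Y$,
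$$\mathbb E[p(L\mid Y)\mid L=\ell]=a(\ell)/\mu(\ell).$$
By (6) and Markov's inequality, $p(L\mid Y)\le100\cdot2^{-c_1\sqrt t\,m}$ with probability at least $0.6\cdot0.9$.

The nonnegative variable $\log_2\big(p(S\mid Y)/p(L\mid Y)\big)$ has mean $H(L\mid S,Y)\le r$. It is therefore at most $10r$ with probability at least $0.9$.

Suppose $20r\le c_1m$, and take $\sqrt t=20r/(c_1m)$. Then, with probability at least $0.4$,
$$p(S\mid Y)\le100\cdot2^{-10r}\le2^{-r}.$$

5) The standard Gaussian density is the average over $Y$ of the densities of $N(\sqrt{1-t}\,Y,t\,\mathrm{Id})$. Apply (F1) to each of these measures and each channel, and use (3):
$$2P(f)\ge\frac1{\sqrt t}\,\mathbb E\sum_iU\big(p(i\mid Y)\big)\ge\frac{c\sqrt r}{\sqrt t}\ge\frac{c'm}{\sqrt r}.$$
If instead $20r>c_1m$, the direct bound $2P(f)\ge kU(1/k)\ge c\sqrt m$ suffices. Q.E.D.

## E. Proof of Theorem 3

1) Let $0<\tau\le1/4$. By (3),
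$$H_2(u)\le C\sqrt{\log_2(1/\tau)}\;U(u)\qquad(\tau\le u\le1-\tau).\tag{7}$$
Consider a labeling $S$ of the Gaussian line that changes at the points $\Phi^{-1}(u_j)$. Its perimeter is $\sum_jU(u_j)$.

Partition $(0,1)$ into $(\tau,1-\tau)$, the intervals $(\tau2^{-i},\tau2^{1-i}]$ for $i\ge1$, and their mirror images. Let $K$ be the part containing $\Phi(X)$. Then $H(K)\le C\tau\log_2(1/\tau)\le C\sqrt\tau$, and
$$H(S)\le H(K)+\sum_jH\big(1_{\Phi(X)>u_j}\mid K\big).$$
For a central $u_j$, bound the summand by (7). For any other $u_j$, the summand is at most the length of the part containing $u_j$, which is at most $\min\{u_j,1-u_j\}\le CU(u_j)$. Thus
$$H(S)\le C\sqrt\tau+C\sqrt{\log_2(1/\tau)}\sum_jU(u_j).\tag{8}$$

2) Now let $S=f(X)$, and let $X_{-i}$ denote all coordinates except the $i$th. The chain rule and independence give $m=H(S)\le\sum_iH(S\mid X_{-i})$.

Whether some test on the path involves coordinate $i$ is determined by $X_{-i}$. If none does, $S$ is constant on the corresponding line. The probabilities of these $k$ events sum to at most $sD$.

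The expected perimeter on a line in direction $i$ is the Gaussian-weighted integral of $|\mathbf n_i|$ over the walls, where $\mathbf n$ is the unit normal. Each wall lies in a test hyperplane, so $\sum_i|\mathbf n_i|\le\sqrt s$. Applying (8) on the lines whose coordinate is tested gives
$$m\le C\sqrt\tau\,sD+C\sqrt{s\log_2(1/\tau)}\,P(f).\tag{9}$$
We may assume $C\ge1$. Choosing $\sqrt\tau=m/(2CsD)$ proves (2).

3) Suppose no two leaves name the same channel. Let $\mu(v)$ be the probability of reaching an internal node $v$, and $p_v$ the conditional probability of its first child. Then $m=\sum_v\mu(v)H_2(p_v)$ and $\sum_v\mu(v)\le D$. Every cut is a wall, so (F1) gives $P(f)\ge\sum_v\mu(v)U(p_v)$. Use (7) when $\tau\le p_v\le1-\tau$, and $H_2(p_v)\le C\sqrt\tau$ otherwise. This gives (9), and hence (2), with $s=1$.

4) It remains to construct matching pairwise rules. If $D<8m$, apply Lemma 1 to a constant function. Otherwise put $q=\lfloor D/(4m)\rfloor$ and $b=\lceil m/\log_2q\rceil$. Take the argmax in each of $b$ disjoint blocks of $q$ candidates. This uses at most $bq\le D/2$ candidates and comparisons, and every cell has probability at most $1/k$. Lemma 1 then gives a balanced function of cost at most $D$ and sensitivity at most
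$$b\sqrt{\ln q}+2=O\Big(m\big/\sqrt{\log_2(2D/m)}\Big).$$

Q.E.D.
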